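# Converging Lower Bounds for the Regularized MIMO $\mathcal H_2/\ell_1$ Problem without Weak-Star Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Salapaka, Khammash and Dahleh on $\mathcal H_2/\ell_1$ design with an $\ell_1$ bound on the Youla parameter. If the problem is feasible, then it has a solution, the values of its finite truncations increase to the optimal value, and the truncated closed loop maps of the $\mathcal H_2$ channel converge in norm. The proof applies one elementary inequality twice. It also gives an error bound, and convergence of the whole sequence with no rank assumption. The maps must be truncated, as they are in the original proof. The original statement omits the truncation, and we show by example that it is then false.

## 1 Introduction

A controller often has to keep the $\mathcal H_2$ norm of one channel small while holding the $\ell_1$ norm of another below a given level. The resulting optimization problem is convex but infinite dimensional, so one looks for finite dimensional approximations which provably converge.

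In [3] Khammash obtained converging lower bounds for the pure $\ell_1$ problem without using zero interpolation. In [6] Salapaka, Khammash and Dahleh extended this approach to the $\mathcal H_2/\ell_1$ problem, bounding the Youla parameter in $\ell_1$ and truncating the closed loop. Their main result is [6, Theorem 3]. Its proof extracts a subsequence by the Banach–Alaoglu theorem and takes three iterated limits along it. Uniqueness comes from strict convexity, and norm convergence from a separate lemma on tails of $\ell_2$ sequences. A rank assumption is then used to return to the whole sequence. A journal version appeared as [7]; our comparisons concern only the text of [6].

Here we replace these steps by the inequality
$$\|y-x\|^2\le\|y\|^2-\|x\|^2,$$
which holds when $x$ has least norm in a convex set containing $y$. Applied to Youla parameters, it constructs an optimal solution and identifies the limit of the lower bounds. Applied to closed loop maps, it gives norm convergence, uniqueness of the limit and an error bound at once. No weak topology, subsequence or tail estimate is needed, and compactness is used only in finite dimensions.

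The inequality is a form of the projection theorem [4]. Its use on nested convex sets is also classical: it is a textbook way of showing that they have a common point, and it underlies outer approximation methods of Haugazeau type (see [1]). In [8] least-norm points of nested affine spaces were studied. In [5, Proposition 4.1] a similar estimate was used for constrained linear quadratic control with a fixed, strongly convex cost. Our contribution is to arrange this argument for the problem of [6], where the cost changes with the truncation and need not be strictly convex in the Youla parameter.

One correction to [6, Theorem 3] is necessary. Its proof defines $\Phi^{22,n}$ as the *truncated* closed loop map, while its statement leaves the truncation out. We prove every assertion of the theorem with the definition used in its proof. With the other definition the two assertions on convergence of maps are false.

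Section 2 fixes notation and proves the inequality. Section 3 states the problem and its truncations. Section 4.1 proves the theorem. Section 4.2, on which that proof does not depend, treats the untruncated maps. Section 5 concludes.

## 2 Preliminaries

### 2.1 System preliminaries

A system is a sequence $X=(X(t))_{t\ge0}$ of real matrices, with transform $\hat X(\lambda)=\sum_t X(t)\lambda^t$. Convolution is written $*$. As in [2], the norms are
$$\|X\|_1=\max_i\sum_{j,t}|X_{ij}(t)|,\qquad \|X\|_2^2=\sum_{i,j,t}X_{ij}(t)^2 .$$
If $X$ has $r$ rows, then $\|X\|_2^2\le r\|X\|_1^2$. The truncation $P_n$ keeps $X(0),\dots,X(n)$ and sets the other coefficients to zero. For $p=1,2$ we have $\|P_nX\|_p\nearrow\|X\|_p$.

In the Youla parametrization [2], the two channels of interest are
$$\Phi^{ii}(Q):=H^{ii}-U^i*Q*V^i,\qquad i=1,2.$$
Here $H^{ii}$, $U^i$, $V^i$ are given $\ell_1$ systems of compatible sizes, and $Q\in\ell_1^{n_u\times n_y}$ is free. These maps are affine in $Q$, and $P_n\Phi^{ii}(Q)$ depends only on $P_nQ$.

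### 2.2 Mathematical preliminaries

**Lemma 1** *Let $x$ be a point of least norm in a convex subset $C$ of a real inner product space. Then*
$$\|y-x\|^2\le\|y\|^2-\|x\|^2\quad\text{for all }y\in C.$$

**Proof:** On $[0,1]$ the function $s\mapsto\|x+s(y-x)\|^2$ is smallest at $s=0$. Its derivative there is therefore nonnegative, and it equals $2\langle x,y-x\rangle=\|y\|^2-\|x\|^2-\|y-x\|^2$. ∎

## 3 Problem statement

Fix $\alpha,\gamma>0$. For $Q\in\ell_1^{n_u\times n_y}$ define the costs and constraint sets
$$
\begin{aligned}
J(Q)&=\|\Phi^{22}(Q)\|_2^2, & F&=\{Q:\ \|Q\|_1\le\alpha,\ \|\Phi^{11}(Q)\|_1\le\gamma\},\\
J_n(Q)&=\|P_n\Phi^{22}(Q)\|_2^2, & F_n&=\{Q:\ \|Q\|_1\le\alpha,\ \|P_n\Phi^{11}(Q)\|_1\le\gamma\}.
\end{aligned}
$$
The regularized problem and its truncations, numbered (5) and (7) in [6], are
$$\nu=\inf_{Q\in F}J(Q),\tag{1}$$
$$\nu_n=\inf_{Q\in F_n}J_n(Q).\tag{2}$$
The convex sets $F_n$ decrease and have intersection $F$. The convex functions $J_n$ increase pointwise to $J$.

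Replacing $Q\in F_n$ by $P_nQ$ keeps it in $F_n$, leaves $J_n$ unchanged and does not increase $\|Q\|_2$. Thus (2) amounts to minimizing a continuous function over a closed bounded set in a finite dimensional space. In particular it has a solution whenever $F$ is nonempty.

## 4 Converging lower bounds and closed loop maps

### 4.1 Converging lower bounds

**Theorem 1** *Assume that $F$ is nonempty, and for each $n$ let $Q^n$ be any solution of (2).*

*(a) Problem (1) has an optimal solution, and $\nu_n\nearrow\nu$.*

*(b) All optimal solutions $Q^o$ of (1) give the same map $\Phi^{22,o}:=\Phi^{22}(Q^o)$. The maps $\Phi^{22,n}:=P_n\Phi^{22}(Q^n)$ satisfy*
$$\|\Phi^{22,n}-\Phi^{22,o}\|_2^2\le\nu-\nu_n\to0.\tag{3}$$

*(c) If $\hat U^2$ has full normal column rank and $\hat V^2$ has full normal row rank, then $Q^o$ is unique.*

**Proof:** (a) Since $F_n$ decreases to $F$ and $J_n$ increases to $J$, the values $\nu_n$ increase to a limit $L\le\nu<\infty$. Put
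$$S_n=\{Q\in F_n:\ J_n(Q)\le L\}.$$
These sets are convex and decreasing, and $Q^n\in S_n$. They are closed in $\ell_2$: once $\|Q\|_1\le\alpha$ is written as $\|P_kQ\|_1\le\alpha$ for all $k$, each defining inequality is a closed condition on finitely many coefficients.

Let $R_n$ be a point of least two norm in $S_n$. It exists by the finite dimensional reduction of Section 3. For $m\ge n$ we have $R_m\in S_n$, so Lemma 1 gives
$$\|R_m-R_n\|_2^2\le\|R_m\|_2^2-\|R_n\|_2^2 .$$
The numbers $\|R_n\|_2^2$ are therefore nondecreasing. Being at most $n_u\alpha^2$, they converge, and so $(R_n)$ is Cauchy in $\ell_2$. Its limit $Q^o$ lies in every $S_n$, which means that $Q^o\in F$ and $J(Q^o)\le L\le\nu$. Hence $Q^o$ is optimal and $L=\nu$.

(b) Let $Q^o$ be any optimal solution and put $\Phi=\Phi^{22}(Q^o)$. The convex set $\{P_n\Phi^{22}(Q):Q\in F_n\}$ contains $P_n\Phi$, and $\Phi^{22,n}$ has least norm in it. By Lemma 1,
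$$\|P_n\Phi-\Phi^{22,n}\|_2^2\le\|P_n\Phi\|_2^2-\nu_n .$$
Adding $\|(I-P_n)\Phi\|_2^2$ to both sides gives $\|\Phi-\Phi^{22,n}\|_2^2\le\nu-\nu_n$, which is (3). As the limit of $\Phi^{22,n}$, the map $\Phi$ does not depend on the choice of $Q^o$.

(c) By (b), the difference $D$ of two optimal solutions satisfies $\hat U^2\hat D\hat V^2=0$ on the open unit disc. Each of $\hat U^2$ and $\hat V^2$ has a maximal minor which is analytic and not identically zero. Away from the isolated zeros of these two minors, $\hat U^2(\lambda)$ is left invertible and $\hat V^2(\lambda)$ is right invertible, so $\hat D(\lambda)=0$. By continuity $\hat D$ vanishes on the disc, and $D=0$. ∎

Part (b) contains both assertions on convergence of maps in [6, Theorem 3]: convergence of a subsequence in general, and of the whole sequence under the rank assumption.

### 4.2 Untruncated closed loop maps

The following example shows that $P_n$ cannot be dropped from the definition of $\Phi^{22,n}$. This is so even under the rank assumption, and however the solutions $Q^n$ are chosen.

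**Example 1** *Let all blocks be scalar, with $\hat H^{ii}=\hat V^i=1$ and $\hat U^i=1-2\lambda$ for $i=1,2$. Let $\gamma=2$ and $\alpha=4$. Then $0\in F$, but for no choice of solutions $Q^n$ of (2) does $(\Phi^{22}(Q^n))$ have a subsequence which converges in $\ell_2$.*

**Proof:** Write $\Phi$ for $\Phi^{11}=\Phi^{22}$. Fix $n\ge2$ and let $T=(1,2,\dots,2^n,0,\dots)$. Then $P_n\Phi(Q)=0$ if and only if $P_nQ=T$. Since $\|T\|_1>4$, we have $P_n\Phi(Q^n)\ne0$.

Suppose that $\|P_nQ^n\|_1<4$. For small $s>0$ the parameter $(1-s)P_nQ^n+sT$ has one norm at most $4$, and its truncated closed loop map is $(1-s)P_n\Phi(Q^n)$. It is thus feasible for (2) with a smaller cost than $Q^n$, a contradiction.

Hence $\|P_nQ^n\|_1=4$, which forces $Q^n=P_nQ^n$. So $\Phi(Q^n)$ vanishes after time $n+1$, and
$$\|\Phi(Q^n)\|_1\ge2\|Q^n\|_1-\|Q^n\|_1-1=3 .$$
As $\|P_n\Phi(Q^n)\|_1\le2$, the coefficient of $\Phi(Q^n)$ at time $n+1$ has modulus at least $1$. For every $X\in\ell_2$ it follows that $\|\Phi(Q^n)-X\|_2\ge1-|X(n+1)|\to1$. ∎

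Untruncated maps which do converge are obtained by tapering $Q^n$. Let $W_n$ multiply the coefficient at time $t$ by the Fejér weight $w_n(t)=\max\{0,\,1-t/(n+1)\}$.

**Corollary 1** *If $F$ is nonempty and $Q^n$ are any solutions of (2), then $\|\Phi^{22}(W_nQ^n)-\Phi^{22,o}\|_2\to0$.*

**Proof:** Put $E_n=W_n(U^2*Q^n*V^2)-U^2*(W_nQ^n)*V^2$. Since $W_n=W_nP_n$,
$$\Phi^{22}(W_nQ^n)-\Phi^{22,o}=(I-W_n)(H^{22}-\Phi^{22,o})+W_n(\Phi^{22,n}-\Phi^{22,o})+E_n .$$
In $\ell_2$, the first term tends to zero by dominated convergence and the second by (3). For the third,
$$E_n(t)=\sum_{r+k+s=t}\big(w_n(t)-w_n(k)\big)\,U^2(r)Q^n(k)V^2(s).$$
Writing $|M|$ for the sum of the moduli of the entries of a matrix $M$, we get
$$\|E_n\|_2\le\sum_t|E_n(t)|\le n_u\alpha\sum_{r,s\ge0}\min\Big\{1,\frac{r+s}{n+1}\Big\}\,|U^2(r)|\,|V^2(s)| .$$
This also tends to zero by dominated convergence. ∎

We do not claim that $W_nQ^n$ meets the constraint on $\Phi^{11}$.

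## 5 Conclusions

For a feasible $\mathcal H_2/\ell_1$ problem with a bounded Youla parameter, two applications of the projection inequality give an optimal solution, convergence of the lower bounds, and norm convergence of the truncated maps of the $\mathcal H_2$ channel. The squared error of these maps is at most $\nu-\nu_n$, and the rank assumption is needed only for uniqueness of the Youla parameter. The untruncated maps can fail to converge, but they converge once the parameter is tapered.
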